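# Singular Values of a Converged Neural Network Layer reveal the Latent Dimension and Count the Memorized Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We determine what the singular value decomposition (SVD) of a hidden layer records when a wide, deep ReLU neural network (NN) is trained to zero loss in the kernel regime. The data are $N$ points on an $m$-dimensional manifold, and $M$ of their labels are corrupted by noise. We prove that the learned part of every hidden-to-hidden weight matrix is, to leading order, a Hebbian associative memory of the corrupted examples alone. Its $k$-th singular value is of order $M^{1/2}N^{1/(2m)}k^{-1/2-3/(2m)}$ until $k$ is of order $M$. If $M=o(N)$, the spectrum then drops by an unbounded factor. The slope therefore gives the latent dimension, and the drop gives the number of memorized labels. For sparse corruption the count is exact. Finally, for fully random labels, Eckart-Young truncation of the learned matrices to rank $k$ leaves a training error of order exactly $k^{-6/m}$, however many labels are stored.

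**Introduction**

A large NN can fit arbitrary labels [2], so its weights must store them somewhere. Ng, Luo and Qiu [1] proposed that the SVD of each layer shows where. In their Layer Matrix Decomposition (LMD), a converged layer factors into isometries, Laplacian metric transformations and a diagonal matrix. The truncated diagonal is meant to describe the latent manifold and to hold a Hopfield-like memory of the data. They do not derive a spectrum or a truncation error from training. We derive both.

Consider a NN with $L\ge2$ hidden layers of width $n$ and input $h^0=x\in\mathbb R^d$:

$$z^l=W_lh^{l-1}+b_l,\qquad h^l=n^{-1/2}\max(z^l,0),\qquad F_\theta(x)=\langle a,h^L\rangle. \quad (1)$$

Write $g^l=\partial F/\partial h^l$ and $\delta^l=\partial F/\partial z^l=n^{-1/2}1[z^l>0]\,g^l$, so that $\partial F/\partial W_l=\delta^l(h^{l-1})^T$. The training set $X$ consists of $N$ distinct points of the unit ball, with labels $y\in\mathbb R^X$. Let $K$ be the neural tangent kernel [3], given in Eqn 3. A kernel and its matrix on $X$ share a symbol.

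We assume:

1) The initial parameters $\theta_0$ are independent standard Gaussians. All parameters are trained to convergence by gradient descent on $\frac12\sum_{x\in X}(F_\theta(x)-F_{\theta_0}(x)-y_x)^2$, with fixed step size $0<\gamma\le1/\|K\|$. The width tends to infinity with the dataset fixed.

2) $X$ lies on a smooth compact submanifold $\Omega$ of the unit ball, without boundary and of dimension $m\ge1$. Its points are at least $\varepsilon$ apart and are $C_0\varepsilon$-dense in $\Omega$, with $\varepsilon$ small. Thus $N\asymp\varepsilon^{-m}$.

3) The labels are $y=f+\zeta$, where $f$ is a fixed smooth function. The noise $\zeta$ consists of independent uniform signs on a set $J\subseteq X$ of size $M$, and is zero elsewhere.

4) At least half of the points of $J$ have mutual distances at least $M^{-1/m}/C_0$.

For large $C_0$, assumption 4 holds for $J=X$ and for most subsets of any given size. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,L,\Omega,f,C_0$ and on a failure probability $\eta$ where one is named. They never depend on $N$, $M$ or $k$.

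Fix a layer $2\le l\le L$, and let $\Delta W_l$ be the converged $W_l$ minus its initial value. We write $s_1\ge s_2\ge\dots$ for singular values and $\mathrm{tail}_k^2=\sum_{j>k}s_j^2$.

**Theorem 1 (Existence of the decomposition):** *Under assumption 1 alone, training converges to zero loss with probability tending to one, and*

$$\Delta W_l=U\,T\,V^T+o(1),\qquad T=O_{dist}\,\Gamma_1^{1/2}\,S\,\Gamma_3^{1/2}\,I_{dist}. \quad (2)$$

*Here $U,V$ have $N$ orthonormal columns, $S=\mathrm{diag}(K^{-1}y)$, and $\Gamma_1,\Gamma_3$ have entries $e^{-|x-x'|}$ and $(1+|x-x'|)e^{-|x-x'|}$. The matrices $O_{dist},I_{dist}$ do not depend on $n$ or $y$. Their singular values lie between positive constants depending only on $d$ and $L$. The error tends to zero in Frobenius norm, in probability.*

Proof: Appending a zero coordinate to the inputs changes nothing, so take $d$ odd and put $\alpha=(d+1)/2$. Let $\|\cdot\|_t$ be the norm of the Sobolev space $H^t(\mathbb R^d)$. For a kernel $G$ and a signed measure $\nu$, put $Q_G(\nu)=\iint G\,d\nu\,d\nu$. We identify vectors in $\mathbb R^X$ with measures on $X$.

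*Step 1: the limiting kernels.* Start from $\Sigma^1=1+\langle x,x'\rangle$. Put $q_l(x)^2=\Sigma^l(x,x)$, a smooth positive function, and $\cos\vartheta_l=\Sigma^l(x,x')/(q_l(x)q_l(x'))$. Define the arc-cosine kernels [4]

$$A^l=\frac{\Sigma^l}{2}+\frac{q_l(x)q_l(x')}{2\pi}(\sin\vartheta_l-\vartheta_l\cos\vartheta_l),\qquad B^l=\frac{\pi-\vartheta_l}{2\pi},$$

$$\Sigma^{l+1}=1+A^l,\qquad D^l=\prod_{i=l}^LB^i,\qquad K=A^L+\sum_{l=1}^L\Sigma^lD^l. \quad (3)$$

We use Yang's theorem [5]. At initialization, averages over neurons $j$ of polynomially bounded functions of $(z^l_j(x),g^l_j(x))_{x\in X}$ converge to Gaussian expectations. In the limit $z^l$ and $g^l$ are independent and centered, with covariances $\Sigma^l$ and $D^{l+1}$, where $D^{L+1}=1$. So the Gram matrices of $h^l$, $\delta^l$ and $\nabla_\theta F$ converge to $A^l$, $D^l$ and $K$.

Since $\max(z,0)=z/2+|z|/2$, and the two terms are uncorrelated fields, $A^l\succeq\Sigma^l/4$ as kernels. Hence $A^l\succeq cA^1$ and $\Sigma^l\succeq c\Sigma^1$.

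*Step 2: their singularities.* Write $z=x'-x$. Let $\mathcal K_j$ be the class of kernels of the form

$$\text{smooth}+|z|^j\,\Phi(x,|z|,z/|z|),$$

with $\Phi$ smooth on $\mathbb R^d\times[0,\infty)\times S^{d-1}$.

We use two standard facts [6]. First, after a smooth cutoff such a kernel defines a pseudodifferential operator of order $-d-j$. Its principal symbol is the Fourier transform in $z$ of $|z|^j\Phi(x,0,z/|z|)$. Second, the Fourier transform of minus a Euclidean norm is positive away from the origin.

Suppose $\Sigma^l\in\mathcal K_3$, as holds for $l=1$. The bound $\Sigma^l\succeq c\Sigma^1$ gives $\vartheta_l<\pi$ and, on compact sets, $1-\cos\vartheta_l\ge c|z|^2$. The kernel $1-\cos\vartheta_l$ lies in $\mathcal K_3$ and vanishes on the diagonal. By Taylor's formula it is $|z|^2$ times a positive smooth function of $(x,|z|,z/|z|)$.

Therefore $\vartheta_l$ is $|z|$ times such a function, and its leading term is a Euclidean norm of $z$ depending on $x$. As $\sin\vartheta-\vartheta\cos\vartheta$ vanishes to third order, $A^l$ and $\Sigma^{l+1}$ lie in $\mathcal K_3$. By induction this holds for every $l$.

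It follows that $B^l,D^l,K\in\mathcal K_1$. The leading singularity of each is minus a positive combination of Euclidean norms, so each has a positive principal symbol.

*Step 3: Sobolev norms.* We claim that, for measures on the unit ball and $l\ge2$,

$$Q_{A^{l-1}}(\nu)\asymp\|\nu\|_{-\alpha-1}^2,\qquad Q_{D^l}(\nu)\asymp Q_K(\nu)\asymp\|\nu\|_{-\alpha}^2. \quad (4)$$

The upper bounds follow from the orders found in Step 2.

For the lower bounds, let $u$ be smooth and supported in the ball of radius 2, with Radon transform $\mathcal Ru$. Radon inversion in odd dimension [7] and two integrations by parts give

$$u(x)=c_d\int_{S^{d-1}}\int_{-2}^2\partial_b^{d+1}\mathcal Ru(\omega,b)\,\max(\langle\omega,x\rangle-b,0)\,db\,d\omega.$$

By the Fourier slice theorem, $\partial_b^{d+1}\mathcal Ru$ has $L^2$ norm at most $C\|u\|_{\alpha+1}$. The Gaussian density of a first-layer neuron is bounded below on compact sets. Cauchy-Schwarz and the homogeneity of ReLU thus give $\langle\nu,u\rangle^2\le C\|u\|_{\alpha+1}^2Q_{A^1}(\nu)$. This proves the lower bound for $A^1$, and hence for every $A^l$.

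Next, $B^l=\frac14+\frac1{2\pi}\arcsin(\cos\vartheta_l)$, and arcsine has nonnegative Taylor coefficients. So $B^l\succeq\frac14+\frac1{2\pi}\cos\vartheta_l$. For $l\ge2$ this gives

$$Q_{B^l}(\nu)\ge cQ_{A^{l-1}}(\nu/q_l)\ge c\|\nu\|^2_{-\alpha-1}.$$

Gårding's inequality [6] gives $Q_{B^l}(\nu)\ge c\|\nu\|_{-\alpha}^2-C\|\nu\|_{-\alpha-1}^2$. Together these yield $Q_{B^l}(\nu)\ge c\|\nu\|^2_{-\alpha}$. The Schur product theorem gives $D^l\succeq cB^l$ and $K\succeq D^2$, which proves Eqn 4. In particular $K$ is positive definite.

*Step 4: training.* Fix a radius and consider all $\theta$ within that distance of $\theta_0$. Since $\|W_i\|=O(\sqrt n)$, each vector $z^i(x)$ moves by $O(1)$. For any $t>0$, a neuron that changes sign either starts with $|z^i_j|\le t$ or is one of $O(t^{-2})$ others. So the fraction of neurons changing sign is $o(1)$, uniformly over the ball.

The initial $g^i$ has bounded empirical fourth moment, so these neurons contribute $o(n)$ to $|g^i|^2$. Downward induction on $i$ shows that $\delta^i$ moves by $o(1)$. Hence the Jacobian of the outputs on $X$ stays within $o(1)$ of its initial value.

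While the iterates remain in the ball, each step multiplies the residual by $I-\gamma K+o(1)$, a strict contraction. The path length is then bounded independently of the radius, so a large enough ball is never left. Summing the steps gives

$$\theta_\infty-\theta_0=\sum_x(K^{-1}y)_x\nabla F_{\theta_0}(x)+o(1).$$

Write $D=D^l$ and $A=A^{l-1}$. By polar decomposition, the matrices with columns $\delta^l(x)$ and $h^{l-1}(x)$ equal $UD^{1/2}+o(1)$ and $VA^{1/2}+o(1)$. So $T=D^{1/2}SA^{1/2}$.

Up to constants, $\Gamma_1$ and $\Gamma_3$ are the Green functions of $(1-\Delta)^\alpha$ and $(1-\Delta)^{\alpha+1}$. By Eqn 4, $O_{dist}=D^{1/2}\Gamma_1^{-1/2}$ and $I_{dist}=\Gamma_3^{-1/2}A^{1/2}$ have the stated singular values. ∎

Eqn 2 is a rigorous form of the LMD, with inverse powers of a Laplacian as its metric factors. From now on we study $T$, whose singular values are the limits of those of $\Delta W_l$. Let $\delta_x$ and $h_x$ be the columns of $D^{1/2}$ and $A^{1/2}$. They are the backward and forward signals of example $x$ in the coordinates $U,V$, and have norms $\asymp1$. Put

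$$T[\nu]=\sum_x\nu_x\delta_xh_x^T,\qquad\text{so that}\qquad T=T[K^{-1}y].$$

This sum does not yet show what is stored. One corrupted label affects the coefficients of other examples, and the terms cancel heavily. The next theorem resolves the cancellation.

**Theorem 2 (Hebbian form of the memories):** *Under assumptions 1-3, let $\xi_p=\sum_x(K^{-1})_{xp}\delta_x$, a vector that does not depend on the labels. Then*

$$T=H+R,\qquad H=\sum_{p\in J}\zeta_p\,\xi_p\,h_p^T, \quad (5)$$

*where $\mathbb E\|H\|_F^2\asymp M/\varepsilon$ and $\mathbb E\|R\|_F^2\le C(1+M\varepsilon)$. For all $k\ge1$,*

$$\mathbb E\,s_k(R)^2\le C\big(k^{-2-4/m}+M\varepsilon\,k^{-1-1/m}\big). \quad (6)$$

*If $X\setminus J$ is $C\varepsilon$-dense in $\Omega$, all eigenvalues of the Gram matrix of $(\xi_p)_{p\in J}$ are $\asymp1/\varepsilon$.*

Proof: *Step 1: interpolation.* By Eqn 4 and duality, $w^TK^{-1}w$ and $w^TD^{-1}w$ are both comparable to the least value of $\|u\|_\alpha^2$ over functions with $u|_X=w$. The same holds for $A^{-1}$ with the norm $\|\cdot\|_{\alpha+1}$.

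Interpolating by disjoint bumps of radius $\varepsilon/2$ gives the first bound below. The second holds because $H^\alpha\subset C^{1/2}$ and every point of $X$ has another within distance $C\varepsilon$:

$$\|K^{-1}\|\le C/\varepsilon,\qquad (K^{-1})_{pp}\ge c/\varepsilon. \quad (7)$$

The Gram matrix of the $\xi_p$ is $K^{-1}DK^{-1}$, so

$$\Big|\sum_pw_p\xi_p\Big|^2\asymp w^TK^{-1}w. \quad (8)$$

Eqns 7 and 8 give $\mathbb E\|H\|_F^2\asymp M/\varepsilon$.

For any $C\varepsilon$-dense subset $X'$ of $\Omega$ we have the sampling inequality

$$\varepsilon^m\sum_Xu^2+\|u\|^2_{L^2(\Omega)}\le C\varepsilon^m\Big(\sum_{X'}u^2+\varepsilon\|u\|_\alpha^2\Big). \quad (9)$$

To prove it, flatten $\Omega$ in finitely many ambient charts and cover it, with bounded overlap, by cubes of side $C'\varepsilon$ centered on it. On each cube, $u$ is uniformly within $C\sqrt\varepsilon\,\|u\|_{H^\alpha(\text{cube})}$ of a polynomial of degree below $\alpha$. For large $C'$, the maximum of that polynomial on the flat section is at most twice its maximum on the points of $X'$ there. Summing over cubes gives Eqn 9.

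Apply Eqn 9 with $X'=X\setminus J$ to an interpolant of a vector $w$ supported on $J$. This gives $w^TK^{-1}w\ge c|w|^2/\varepsilon$, which proves the last assertion of the theorem.

*Step 2: gaining one derivative.* We claim that for all $w\in\mathbb R^X$ and $v\in H^{\alpha+1}$,

$$\|K^{-1}w\|_{-\alpha-1}^2\le C\varepsilon|w|^2,\qquad |K^{-1}(v|_X)|^2\le C\varepsilon\|v\|^2_{\alpha+1},\qquad |K^{-1}(f|_X)|^2\le C/N. \quad (10)$$

Let $\nu=K^{-1}w$, $\varphi=\sum_x\nu_xK(\cdot,x)$ and $\beta=(m+1)/2$. Then $\varphi|_X=w$. After a cutoff, $\|\varphi\|_\alpha^2\le C\|\nu\|_{-\alpha}^2\le C|w|^2/\varepsilon$. The trace theorem and Eqn 9 give

$$\|\varphi\|^2_{H^\beta(\Omega)}\le C|w|^2/\varepsilon,\qquad\|\varphi\|^2_{L^2(\Omega)}\le C\varepsilon^m|w|^2.$$

Interpolating between these, $\|\varphi\|^2_{H^{\beta-1}(\Omega)}\le C\varepsilon|w|^2$.

In charts of $\Omega$, the kernel $K$ again has the form $\mathcal K_1$, with the same kind of leading term. So it defines a self-adjoint elliptic operator of order $-2\beta$ on $\Omega$. A null vector is smooth by ellipticity, and hence zero by Eqn 4. The operator is therefore an isomorphism $H^t(\Omega)\to H^{t+2\beta}(\Omega)$ for every $t$ [6]. It sends $\nu$ to $\varphi$, so

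$$\|\nu\|^2_{H^{-\beta-1}(\Omega)}\le C\varepsilon|w|^2,\qquad\|\nu\|^2_{H^{-2\beta}(\Omega)}\le C\varepsilon^m|w|^2.$$

The first of these and the trace map $H^{\alpha+1}\to H^{\beta+1}(\Omega)$ give the first bound in Eqn 10. The second bound in Eqn 10 is its dual. Pairing $\nu$ with the smooth function $f$ gives the third.

*Step 3: each memory is localized.* Let $\nu^p$ be column $p$ of $K^{-1}$, and put $\mu_j=(x-p)_j\,\nu^p$ for $j=1,\dots,d$. Use the identity

$$2\langle x-p,x'-p\rangle=|x-p|^2+|x'-p|^2-|x-x'|^2.$$

The first two terms contribute nothing to $\sum_jQ_K(\mu_j)$, because $K\nu^p$ vanishes on $X\setminus\{p\}$. Also $|x-x'|^2K\in\mathcal K_3$. Hence, by Eqns 4 and 10,

$$\sum_j\|\mu_j\|_{-\alpha}^2\asymp-\tfrac12Q_{|x-x'|^2K}(\nu^p)\le C\|\nu^p\|^2_{-\alpha-1}\le C\varepsilon. \quad (11)$$

*Step 4: removing coarse scales.* For $w,w'\in\mathbb R^N$, let $u\in H^\alpha$ and $v\in H^{\alpha+1}$ be the least-norm interpolants of $\langle w,\delta_x\rangle$ and $\langle w',h_x\rangle$. They depend linearly on $w$ and $w'$, and

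$$\|u\|_\alpha\asymp|w|,\qquad\|v\|_{\alpha+1}\asymp|w'|,\qquad w^TT[\nu]w'=\langle\nu,uv\rangle.$$

For $0<\rho\le1$ and integer $t$, define $\|u\|^2_{t,\rho}=\sum_{i\le t}\rho^{2(i-t)}\|\nabla^iu\|_{L^2}^2$.

At most $C\rho^{-m}$ grid cubes of side $\rho$ meet the $\rho$-neighborhood of $\Omega$. Require $u$ and $v$ to be orthogonal, on each of these cubes, to all polynomials of degree at most $\alpha$. This imposes at most $C\rho^{-m}$ linear conditions on $w$ and $w'$.

Now multiply $u$ and $v$ by a smooth cutoff at scale $\rho$ that equals one on $\Omega$ and is supported in that neighborhood. Their values on $X$ do not change, and Poincaré's inequality gives

$$\|u\|_{\alpha,\rho}\le C|w|,\qquad\|v\|_{\alpha+1,\rho}\le C|w'|,\qquad\|v\|_{\alpha,\rho}\le C\rho|w'|. \quad (12)$$

For $\rho=1$, Eqn 12 holds without imposing any conditions. So for each $0\le k<N$ we can choose $\rho\asymp(1+k)^{-1/m}$ with at most $k$ conditions in total. By the Eckart-Young theorem, $\mathrm{tail}_k$ of any matrix is at most the Frobenius norm of its restriction to these two subspaces.

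The norm $\|\cdot\|_{\alpha,\rho}$ is equivalent, uniformly in $\rho$, to the Hilbert norm with reproducing kernel $\rho e^{-|x-x'|/\rho}$. On two copies of this space, the form $\langle\mu,uv\rangle$ has squared Hilbert-Schmidt norm

$$Q_{\rho^2e^{-2|x-x'|/\rho}}(\mu)\le C\min\big(\rho\|\mu\|_{-\alpha}^2,\ \rho^{2+m}N|\mu|^2\big). \quad (13)$$

The first bound holds because the kernel has Fourier transform $c\rho(4\rho^{-2}+|\omega|^2)^{-\alpha}$. The second follows from its row sums on $X$, since $\rho\ge c\varepsilon$. Combining Eqns 12 and 13,

$$\mathrm{tail}_k(T[\nu])^2\le C\min\big((1+k)^{-3/m}\,\nu^TK\nu,\ (1+k)^{-1-4/m}N|\nu|^2\big). \quad (14)$$

*Step 5: the remainder.* We have

$$R=T[K^{-1}f]+\sum_{p\in J}\zeta_pE_p,\qquad w^TE_pw'=\langle\nu^p,u\,(v-v(p))\rangle.$$

Let $\chi$ be a bump of radius $\rho$ at $p$, equal to one within distance $\rho/2$. Put

$$\psi_j=(1-\chi)\frac{(x-p)_j}{|x-p|^2},\qquad v_j=\psi_jv+\chi\int_0^1\partial_jv(p+t(x-p))\,dt.$$

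Then $v-v(p)=\sum_j(x-p)_j(v_j-v(p)\psi_j)$, so

$$w^TE_pw'=\sum_j\langle\mu_j,uv_j\rangle-v(p)\sum_j\langle\mu_j,u\psi_j\rangle. \quad (15)$$

Since $|\nabla^i\psi_j|\le C\rho^{-1-i}$, multiplication by $\psi_j$ has norm at most $C/\rho$ for $\|\cdot\|_{\alpha,\rho}$.

The integral term of $v_j$ has $\|\cdot\|_{\alpha,\rho}$-norm at most $C\|v\|_{\alpha+1,\rho}$. To see this, rescale to $\rho=1$. The integral is bounded by $\sup|\nabla v|\le C\|v\|_{\alpha+1}$. Its derivatives of order $\alpha$ have $L^2$ norm at most $\int_0^1t^{\alpha-d/2}dt\,\|\nabla^{\alpha+1}v\|_{L^2}$. Intermediate derivatives follow by interpolation on the unit ball.

Thus $\|v_j\|_{\alpha,\rho}\le C|w'|$ on our subspaces. By Eqns 11 and 13, the first sum in Eqn 15 has Hilbert-Schmidt norm at most $C\sqrt{\rho\varepsilon}$. The second term has rank one and obeys the same bound, because $|v(p)|\le C\rho^{3/2}|w'|$.

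The subspaces depend on neither $p$ nor $\zeta$, and the signs are independent. Therefore

$$\mathbb E\,\mathrm{tail}_k\Big(\sum_p\zeta_pE_p\Big)^2\le CM\varepsilon(1+k)^{-1/m}.$$

Eqns 10 and 14 give $\mathrm{tail}_k(T[K^{-1}f])^2\le C(1+k)^{-1-4/m}$. Taking $k=0$ bounds $\|R\|_F$. The inequality $s_k^2\le(2/k)\,\mathrm{tail}^2_{\lfloor k/2\rfloor}$ gives Eqn 6. ∎

Gradient descent thus writes one key-value pair for each corrupted example. The key is the example's own representation $h_p$, and the value is its code $\xi_p$ signed by the label error. The clean labels enter only the remainder.

**Theorem 3 (Dimension and number of the memories):** *Under assumptions 1-4, put*

$$\lambda_k=M^{1/2}N^{1/(2m)}\,k^{-1/2-3/(2m)}.$$

*(a) For every $\eta>0$ and all large enough $M$, with probability at least $1-\eta$,*

$$c\lambda_k\le s_k(T)\le C\lambda_k\qquad\text{for all }1\le k\le cM.$$

*(b) For $M\ge1$,*

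$$\mathbb E\,s_{2M}(T)^2\le C\lambda_M^2\big((M/N)^{2/m}+N^{-1/m}\big).$$

*For clean labels, meaning $M=0$, we have $s_k(T)\le Ck^{-1-2/m}$ for all $k$.*

*(c) Suppose the $M\ge1$ points of $J$ are at least $r\le1$ apart, and $\varepsilon+M\varepsilon^2=o(r^3)$ as $N\to\infty$. Then $s_{M+1}(T)/s_M(T)\to0$ in probability. So does the largest angle between the top $M$ right singular subspace and $\mathrm{span}\{h_p:p\in J\}$.*

Proof: (a) Eqn 7 gives $y^TK^{-1}y\le C(1+M/\varepsilon)$, so Eqn 14 gives the upper bound for every choice of signs.

For the lower bound, fix $\rho\in[M^{-1/m},1]$. Cover $\Omega$ by balls of radius $\rho$ centered at a maximal $\rho$-separated set. There are at most $C\rho^{-m}$ balls, and each holds at most $CM\rho^m$ of the separated points in assumption 4. So at least $c\rho^{-m}$ balls each hold at least $cM\rho^m$ points of $J$.

Keep a fixed fraction of these balls whose doubles are disjoint, and then keep the less crowded half. We obtain $q\asymp\rho^{-m}$ balls. Each holds at least $cM/q$ points of $J$, and its double holds at most $CM/q$.

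Let $v_i$ be a bump of height $\rho^{3/2}$, constant on ball $i$ and supported in its double. These functions are orthogonal and bounded in $H^{\alpha+1}$. By Eqn 4, the matrix $Z$ with columns $A^{-1/2}(v_i|_X)$ has $\|Z\|\le C$. By Eqn 8, the singular values of $HZ$ are comparable to those of

$$G=K^{-1/2}[\zeta v_1,\dots,\zeta v_q].$$

Eqn 7 gives $\|G\|^2\le C\rho^3M/(q\varepsilon)$. Also $\|G\|_F^2$ is a positive semidefinite quadratic form in $\zeta$. Its matrix has trace at least $cM\rho^3/\varepsilon$ and operator norm at most $C\rho^3/\varepsilon$. By the Hanson-Wright inequality [8], it exceeds half its trace with probability at least $1-2e^{-cM}$.

On this event, at least $cq$ singular values of $G$ have square at least $c\rho^3M/(q\varepsilon)$. Take $\rho$ to be a small constant times $k^{-1/m}$. This gives $s_{2k}(H)\ge c_0\lambda_k$ for each $k\le c_1M$, with $c_0$ independent of the small constant $c_1$.

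Weyl's inequality gives $s_k(T)\ge s_{2k}(H)-s_k(R)$. By Eqn 6,

$$\mathbb E\,s_k(R)^2/\lambda_k^2\le C\big(\varepsilon k^{-1-1/m}+(k/N)^{2/m}\big). \quad (16)$$

Apply Markov's inequality and sum over powers of two $k\le c_1M$. The total failure probability is at most $C(\varepsilon+c_1^{2/m}+e^{-cM}\log 2M)$. This is below $\eta$ for small $c_1$ and large $M$. Monotonicity of $s_k$ covers the remaining indices.

(b) Since $H$ has rank at most $M$, we have $s_{2M}(T)\le s_M(R)$, and Eqn 16 applies. If $M=0$, then $T=R$ is deterministic and Eqn 6 applies.

(c) Here $r/\varepsilon\to\infty$, so $X\setminus J$ is $C\varepsilon$-dense. Interpolation by disjoint bumps of radius $r/2$ shows that the Gram matrix of $(h_p)_{p\in J}$ has least eigenvalue at least $cr^3$. Theorem 2 then gives $s_M(H)^2\ge cr^3/\varepsilon$, and hence $\|R\|/s_M(H)\to0$ in probability.

Weyl's inequality gives the gap. For a unit vector $w$ in the top $M$ right singular subspace, write $w=T^Tw'$ with $|w'|\le1/s_M(T)$. Then $w$ is within $\|R\|/s_M(T)$ of $H^Tw'\in\mathrm{span}\{h_p\}$. ∎

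Part (c) covers any fixed number of well-separated errors. It also covers evenly spread errors with $M=o(N^{\min(1/3,\,2/(m+3))})$.

The exponent in part (a) is extremal. Since $A\succeq\frac14$ as a kernel, $\|T[\nu]\|_F^2\ge c\,\nu^TK\nu$. Eqn 14 then gives $s_k(T)\le C\|T\|_F\,k^{-1/2-3/(2m)}$ for every label vector. Memorization produces the slowest decay that the manifold allows.

One might now expect that retaining $N$ random labels requires a rank that grows with $N$. It does not.

**Theorem 4 (Memory capacity of the truncated SVD):** *Under assumptions 1 and 2, let all $N$ labels be independent uniform signs. Replace each $\Delta W_l$, $2\le l\le L$, by its rank-$k$ truncated SVD, and let $\mathcal E_k$ be the mean squared training error of the resulting NN. For every $\eta>0$ there are $c,C>0$ such that, for each fixed $k\ge1$,*

$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ \mathbb P\big(c\,k^{-6/m}\le\mathcal E_k\le C\,k^{-6/m}\big)\ge1-\eta.$$

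Proof: Let $P$ and $P'$ project onto matching top $k$ right and left singular subspaces of $T$, so that $P'T=TP$. Our bounds hold simultaneously for all choices in case of ties. They therefore apply to every limit point of the finite-width truncations.

By the linearization in the proof of Theorem 1, the limiting training error at $x$ is the sum over layers of

$$e_x=\delta_x^TT(I-P)h_x.$$

Let $\nu=K^{-1}\zeta$, $t_x=(D\nu)_x$ and $Y_x=\sum_{x'}\nu_{x'}D_{xx'}(h_{x'}-h_x)$. Then $T^T\delta_x=t_xh_x+Y_x$, so

$$e_x=t_x\,|(I-P)h_x|^2+\langle Y_x,h_x\rangle-\langle PY_x,h_x\rangle. \quad (17)$$

For fixed $k$, the proof of Theorem 3(a) gives $s_k(T)\asymp s_{2k}(T)\asymp\lambda_k$ with probability tending to one. We work on this event. Constants written $C_k$ may depend on $k$.

*Step 1: the linear terms.* Flatten the function $D(x,\cdot)$ near $x$ using a cutoff of radius $\varepsilon$. This leaves its values on $X$ unchanged. Its derivatives of order $i\ge1$ become at most $C\max(\varepsilon,|x'-x|)^{1-i}$. After an outer cutoff, its squared $H^{\alpha+1}$ norm is therefore at most $C/\varepsilon$. Eqn 10 gives

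$$\mathbb E\,t_x^2=|K^{-1}D(x,\cdot)|^2\le C.$$

Next, the map $v\mapsto D(x,\cdot)(v-v(x))$, followed by an outer cutoff, is bounded on $H^{\alpha+1}$. To check this, put $z=x'-x$ and use Leibniz's rule with $|\nabla^iD|\le C|z|^{1-i}$.

- The term with $i=0$ is bounded because $D$ is.
- For $1\le i\le\alpha$, use Hardy's inequality $\||z|^{-j}u\|_{L^2}\le C\|u\|_j$, valid for $j=i-1<d/2$.
- For $i=\alpha+1$, use $|v-v(x)|\le C|z|\,\|v\|_{\alpha+1}$ and the local square integrability of $|z|^{1-\alpha}$.

Write $Y_x=Z_x\zeta$ for a deterministic matrix $Z_x$. If $v$ is the least-norm interpolant of $\langle w,h_{x'}\rangle$, then $Z_x^Tw=K^{-1}[D(x,\cdot)(v-v(x))]$. Eqn 10 thus gives

$$\|Z_x\|^2\le C\varepsilon. \quad (18)$$

In particular $\mathbb E\langle Y_x,h_x\rangle^2\le C\varepsilon$.

*Step 2: the dependence of $P$ on the labels.* Expand

$$TY_x=\sum_{p,q}\zeta_p\zeta_q\,T[\nu^p](Z_x)_{\cdot q},$$

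and let $O_x$ be the part with $p\ne q$. Eqns 7 and 14 give $\|T[\nu^p]\|_F^2\le C/\varepsilon$. Hence

$$\mathbb E|O_x|^2\le2\sum_p\|T[\nu^p]Z_x\|_F^2\le CN.$$

The part with $p=q$ equals $\sum_{x'}\delta_{x'}\langle h_{x'},Z_x\nu^{x'}\rangle$. By Eqns 7 and 18, each of its coefficients is at most $C/\sqrt\varepsilon$ in absolute value. So

$$s_k^2\,|PY_x|^2\le|P'TY_x|^2\le2|O_x|^2+\frac{CN}{\varepsilon}\sum_{x'}|P'\delta_{x'}|^2.$$

Moreover $s_k|P'\delta_{x'}|\le|PT^T\delta_{x'}|\le C|t_{x'}|+|PY_{x'}|$. Put $\mathcal Y=N^{-1}\sum_x|PY_x|^2$. Since $s_k^{-2}\le C_k\varepsilon/N$, we obtain

$$\mathcal Y\le C_k\varepsilon\Big(N^{-2}\sum_x|O_x|^2+N^{-1}\sum_xt_x^2+\mathcal Y\Big).$$

The first two terms in the bracket have bounded expectation. The third can be absorbed for small $\varepsilon$. Thus $\mathcal Y\to0$ in probability.

*Step 3: the top subspace nearly contains every key.* Put $\rho=k^{-1/m}$. Let $w$ be a unit vector with $Pw=0$, and let $v$ interpolate $\langle w,h_x\rangle$ with $\|v\|_{\alpha+1}\le C$. Eqns 7 and 8 give

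$$\frac c\varepsilon\sum_Xv^2\le C|Hw|^2+\|G'\|_F,\qquad G'=\sum_{p\ne q}\zeta_p\zeta_q(K^{-1})_{pq}h_ph_q^T.$$

Here $|Hw|\le s_{k+1}(T)+\|R\|$ and $\mathbb E\|G'\|_F^2\le C\|K^{-1}\|_F^2\le CN/\varepsilon^2$. Both $\|R\|^2$ and $\|G'\|_F$ are $o(N/\varepsilon)$ in probability. So with probability tending to one, every such $w$ satisfies

$$N^{-1}\sum_Xv^2\le C\rho^{m+3}.$$

Now $H^{\alpha+1}\subset C^{1,1/2}$. In a chart of $\Omega$ centered at $x\in X$, choose a half-ball of radius $c\rho$ on which the linear Taylor term of $v$ does not oppose the sign of $v(x)$. There $|v|\ge|v(x)|-C\rho^{3/2}$. The half-ball contains at least $cN\rho^m$ points of $X$, so $|v(x)|\le C\rho^{3/2}$. Taking the supremum over $w$,

$$|(I-P)h_x|^2\le Ck^{-3/m}\qquad\text{for every }x\in X.$$

Eqn 17 and Steps 1-3 give

$$N^{-1}\sum_xe_x^2\le Ck^{-6/m}N^{-1}\sum_xt_x^2+o(1)$$

in probability. Markov's inequality and a sum over layers prove the upper bound.

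*Step 4: the lower bound.* In each layer,

$$\sum_x\nu_xe_x=\langle T,T(I-P)\rangle_F=\mathrm{tail}_k(T)^2\ge k\,s_{2k}(T)^2\ge c\,(N/\varepsilon)\,k^{-3/m}.$$

The vector $\nu$ is the same in all layers, so the total error satisfies this inequality too. Since $|\nu|\le C\sqrt N/\varepsilon$, Cauchy-Schwarz gives $\mathcal E_k\ge ck^{-6/m}$. ∎

The rank needed for a small training error $\mathcal E$ is thus of order $\mathcal E^{-m/6}$. It depends on the latent dimension and not on the number of labels. The keys $h_x$ vary smoothly over the manifold, so a few right singular vectors nearly span them. The labels themselves are carried by the left singular vectors.

**Previous Works**:

The questions come from Ng, Luo and Qiu [1], who proposed the Laplacian factorization, the Hopfield analogy and the storage of all examples in a truncated SVD. Our results support these three ideas, with one change. The latent dimension appears as a decay exponent, while the position of the spectral drop measures the number of memorized labels.

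Theorem 1 is largely assembled from known ideas. These are linearized training [3, 9], the Radon representation of ReLU networks [10], and the Sobolev description of deep ReLU kernels [11-13]. We also use the piecewise polynomial method of Birman and Solomyak [14], sampling inequalities [15], and a duality argument related to superconvergence [16]. Hangelbroek, Narcowich and Ward [17] localized Lagrange functions for specially constructed kernels on manifolds. Eqn 11 plays that role here. The norm of noisy kernel interpolants was studied by Rakhlin and Zhai [18].

Irie, Csordás and Schmidhuber [19] emphasized that a trained layer is a sum of outer products over all training examples. Theorem 2 shows that this sum reduces to a correlation matrix memory [20] of the corrupted examples.

Martin and Mahoney [21] documented power laws in trained weights, and Hodgkinson, Wang and Mahoney [22] modeled them by random matrix ensembles. The closest theory of converged spectra is that of Defilippis et al. [23]. It covers feature learning in shallow diagonal and quadratic networks with a power-law teacher, and uses state evolution beyond its proven range. Our setting is the kernel regime, but the networks are deep, the bounds are proved, and no power law is assumed in the target.

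Maennel et al. [24] showed that random labels align weights with principal components of the data. Loftus [25] found experimentally that spectra respond to label noise. Experiments also show that filtering small singular values can improve predictions [26, 27]. Those experiments concern whole matrices at practical widths. Theorem 4 shows that, in our setting, truncating the learned part preserves memorized noise. Jang, Lee and Ryu [28] proved that linearized networks admit optimal solutions of rank $O(\sqrt N)$. Theorem 4 concerns the solution that gradient descent finds, and gives its sharp truncation error at ranks independent of $N$.

To our knowledge, the exponent and the spectral drop in Theorem 3, and the truncation law in Theorem 4, are new.

**Conclusion**

In a wide ReLU NN trained to interpolation, the learned part of any one hidden-to-hidden matrix reveals the dimension of the data manifold and the order of the number of memorized labels. When the memorized examples are sparse, it reveals their exact number and the span of their representations. The leading singular directions retain random labels to an accuracy that does not depend on how many are stored.

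These results take the width to infinity before the sample size, subtract the initialization, and assume evenly spaced data on a manifold without boundary. It remains open whether the same exponents hold when the features move substantially during training.
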